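\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{How many restarts does $D^2$-sampling need?\\ Tight bounds for $k$-means and $k$-median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case guarantee of the usual way of running $k$-means++: seed by $D^2$-sampling, refine by the method of Lloyd, Hartigan or MacQueen, and keep the best of several runs.
The number of runs needed for a ratio $\alpha\ge 3$ is $\exp(\Theta(k e^{-\alpha/2}/\alpha^2))$, up to a factor $\exp(O(\ln^2\alpha))$.
For the ratio $2+\eps$ it is $(1/\eps)^{(1+o(1))k}$, and no number of runs guarantees a ratio below $2$.
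In particular, the best of $k^{\Theta(1)}$ runs has worst-case ratio $2\ln k-6\ln\ln k\pm O(1)$.
\end{abstract}

\section{Introduction}

Jaiswal, Kumar, and Yadav~\cite{jky}, building on~\cite{jks}, showed that $D^2$-sampling gives a $(1+\eps)$-approximation for $k$-means in time $O(nd\cdot 2^{\tilde O(k/\eps)})$.
Their algorithm draws many points for each center and tries the means of all small subsets.
The form of $D^2$-sampling in everyday use, $k$-means++, spends its time differently.
It draws one point for each center, improves the result locally, and starts again.
Does this also become an approximation scheme after enough restarts? What do $R$ restarts buy?
We answer both questions, with matching upper and lower bounds.

\paragraph{The problem and the restart guarantee}
Let $D$ be a distance measure on a space $\mathcal X$.
Given a finite multiset $P$ of points of $\mathcal X$, the generalized $k$-median problem asks for $k$ centers $C\subseteq\mathcal X$ minimizing $\Delta(P,C)=\sum_{x\in P}\min_{c\in C}D(x,c)$.
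Squared Euclidean distance gives $k$-means, and a metric gives ordinary $k$-median.

A \emph{run} chooses $k$ seeds by $D^2$-sampling and then applies a fixed \emph{refinement}.
For $k$-means we allow four refinements: none, Lloyd's~\cite{lloyd}, Hartigan's~\cite{hartigan}, and MacQueen's~\cite{macqueen}.
Let $p(k,\alpha)$ be the infimum, over all $k$-means instances, of the probability that a run returns an $\alpha$-approximation.
Then $\Theta(1/p(k,\alpha))$ runs are necessary and sufficient to obtain the ratio $\alpha$ with probability $1/2$ on every instance.

\paragraph{Related work}
Arthur and Vassilvitskii~\cite{av} proved that the seeds of one run have expected ratio at most $8(\ln k+2)$, and that the order $\ln k$ is necessary.
Makarychev, Reddy, and Shan~\cite{mrs} replaced $8$ by $5$.
The single-run guarantee was recently sharpened by Kaplan and Naori~\cite{kn}, who also treat $k$-median, and by Reddy~\cite{reddy}.
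We do not use these two papers, and we claim nothing new about the expected cost of one run.

Restarts depend on the lower tail of the cost, where earlier results describe the two ends of the range.
Jaiswal and Garg~\cite{jg} showed that the seeds achieve some constant ratio with probability $\Omega(2^{-2k})$; see also Aggarwal, Deshpande, and Kannan~\cite{adk}.
Brunsch and R\"oglin~\cite{br} gave instances on which the seeds achieve the ratio $(2/3-\eps)\ln k$ only with exponentially small probability.
Bhattacharya, Jaiswal, and Ailon~\cite{bja} gave planar instances of this kind, with a smaller constant.

\paragraph{Our contributions}
We find the whole trade-off, and show that it is the same with and without local refinement.
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{theorem}\label{thm:kmeans}
The following hold for every $k\ge2$ and each of the four refinements.
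\begin{enumerate}
\item[(a)] For $\alpha\ge3$,
\[
\exp\left(-O\left(\frac{k e^{-\alpha/2}}{\alpha^2}+\ln^2\alpha\right)\right)
\le p(k,\alpha)\le
2\exp\left(-\Omega\left(\frac{k e^{-\alpha/2}}{\alpha^2}\right)\right).
\]
\item[(b)] For $0<\eps\le1$, \ $(\eps/1200)^k\le p(k,2+\eps)\le 2\,\bigl(6\eps\ln(e/\eps)\bigr)^{k-2}$.
\item[(c)] For $\alpha<2$, $p(k,\alpha)=0$. Moreover, there is an instance on which no choice of $k$ distinct input points as seeds leads Lloyd's or Hartigan's method to an $\alpha$-approximation.
\end{enumerate}
\end{theorem}

Solving (a) for $\alpha$ gives the worst-case ratio of the best of $R$ runs up to an \emph{additive} constant:
\[
2\ln\frac{k}{\ln R}-4\ln\ln\frac{k}{\ln R}\pm O(1).
\]
This holds from $R=\exp(O((\ln\ln k)^2))$ up to $R=e^{k/3}$ (Corollary~\ref{cor:restarts}).
Part (c) shows that local refinement cannot replace the search over subsets in~\cite{jks,jky}.
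The bounds on $p(k,\alpha)$ also hold for metric $k$-median without refinement.

We do not know whether the term $\ln^2\alpha$ is needed.
For smaller $R$ we therefore prove only the lower bound in the displayed formula, and its leading term when $R\to\infty$.
We have not optimized the absolute constants.

The main new tool concerns \emph{wasted} centers, which are centers that fall in an optimal cluster that already has one.
Let every point become a center at a rate equal to its current cost.
We show that, on every instance, the number of centers wasted by time $T$ has an upper tail like that of a Poisson variable of mean $2T\cdot\OPT$ (Lemma~\ref{lem:waste}).
The constant $2$ does not follow from looking at one sampling step, after which a cluster can have expected cost close to $5$ times its optimum~\cite{mrs}.
We obtain it by accounting for how soon a badly placed center is followed by a good one.

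\paragraph{Organization}
Section~\ref{sec:pre} lists the properties of $D$ that we use.
Section~\ref{sec:analysis} describes the algorithm and bounds its success probability from below for the generalized problem.
Section~\ref{sec:kmeans} turns to $k$-means and gives the matching instances.

\section{Preliminaries}\label{sec:pre}

Write $D(x,C)=\min_{c\in C}D(x,c)$ and $\Delta(P,c)=\Delta(P,\{c\})$.
Let $\Delta_k(P)$ be the optimal cost with $k$ centers, and let $\ln_+x=\max(0,\ln x)$.
We need two properties of the distance measure.

\begin{definition}[Root-metric property]
$D$ has the root-metric property if $\sqrt D$ is a metric on $\mathcal X$.
\end{definition}

\begin{definition}[Averaging property]
$D$ has the averaging property if every nonempty finite multiset $O$ satisfies $\frac1{|O|}\sum_{x\in O}\Delta(O,x)\le2\Delta_1(O)$.
\end{definition}

Squared Euclidean distance has both properties, the second with equality.
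Every metric has both, by the triangle inequality.
We use the first property in the form
\begin{equation}\label{eq:tri}
\sqrt{D(x,C)}\le\sqrt{D(y,C)}+\sqrt{D(x,y)}.
\end{equation}
We also need three standard inequalities.

\begin{fact}[Ville's inequality]\label{f:ville}
A nonnegative right-continuous supermartingale that starts at $y$ ever reaches $x>0$ with probability at most $y/x$.
\end{fact}

\begin{fact}[Lower tail]\label{f:tail}
If $X$ is a sum of independent nonnegative variables $X_j$ and $t\ge0$, then $\pr[X\le\E X-t]\le\exp(-t^2/(2\sum_j\E X_j^2))$.
\end{fact}

\begin{fact}[Change of measure]\label{f:kl}
If $\mathbb P,\mathbb Q$ are probability measures and $\mathbb Q(\mathcal E)\ge1/2$, then $\mathbb P(\mathcal E)\ge\frac14\exp(-2\,\mathrm{KL}(\mathbb Q\|\mathbb P))$.
\end{fact}

Fact~\ref{f:tail} is the Chernoff argument with $e^{-x}\le1-x+x^2/2$ for $x\ge0$.
Fact~\ref{f:kl} follows from the data-processing bound $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\ln(1/\mathbb P(\mathcal E))-\ln2$.

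\section{The Algorithm and Its Analysis}\label{sec:analysis}

\begin{definition}[$D^2$-sampling]
$D^2$-sampling with respect to a nonempty set $C$ returns $x\in P$ with probability $D(x,C)/\Delta(P,C)$. For empty $C$ it returns a uniformly random point of $P$.
\end{definition}

The algorithm is shown below.
A refinement can only help, since the seeds are kept as a candidate solution.
In this section we therefore study the seeds alone.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Restart$(P,k,R)$}

\hspace{0.1in}(1) Repeat $R$ times:

\hspace{0.3in}(a) $C\leftarrow{}${\bf Seed$(P,k)$}.

\hspace{0.3in}(b) Refine $C$ to get $C'$, and record the cheaper of $C$ and $C'$.

\hspace{0.1in}(2) Output the cheapest recorded solution.

\smallskip
{\bf Seed$(P,k)$}

\hspace{0.1in}Starting from $C=\emptyset$, add one point at a time by $D^2$-sampling with respect to $C$,

\hspace{0.1in}until $|C|=k$ or $\Delta(P,C)=0$.
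\end{minipage}}
\end{center}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $D$ have the root-metric and averaging properties. For every $P$ and $k$, the output $C$ of {\bf Seed$(P,k)$} satisfies the following.
\begin{enumerate}
\item[(a)] $\pr[\Delta(P,C)\le\alpha\Delta_k(P)]\ge\exp(-O(ke^{-\alpha/2}/\alpha^2+\ln^2\alpha))$ for all $\alpha\ge3$.
\item[(b)] $\pr[\Delta(P,C)\le(2+\eps)\Delta_k(P)]\ge(\eps/1200)^k$ for all $0<\eps\le1$.
\end{enumerate}
\end{theorem}

Put $\OPT=\Delta_k(P)$.
If $\OPT=0$, then $P$ occupies at most $k$ locations and the seeds have cost $0$.
Otherwise we scale $D$ so that
\[
\OPT=1/2 .
\]
Fix a partition of $P$ into nonempty clusters $O_1,\dots,O_k$ with $\sum_i\Delta_1(O_i)=\OPT$.
When one cluster $O$ and a nonempty set of centers $C$ are under discussion, we write
\[
m=|O|,\qquad \omega=\Delta_1(O),\qquad \Phi=\Delta(O,C),\qquad \psi(x)=\Delta(O,x).
\]
Thus $\psi(x)\ge\omega$ for all $x$, and $\sum_{x\in O}\psi(x)\le2\omega m$.

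Both parts are proved by steering the sampling so that it succeeds, and then bounding how unlikely the steered behaviour is.
For (b) we steer every step towards a cluster that still needs a center.
For (a) this is far too expensive. There we pass to continuous time and slow down only the wasted centers, for the most part by a small amount.
Slowing them by a fraction $\delta$ removes a fraction $\Omega(\delta)$ of the waste, but costs only $O(\delta^2)$ in relative entropy per unit of time.
This is the source of the factor $\alpha^{-2}$.

\subsection{Ratios close to two}

Following~\cite{jky}, we split a cluster into the points that are likely to be sampled and the rest, and leave the rest with their current centers.
For the ratio $2$ this loses nothing.

\begin{lemma}\label{lem:split}
Suppose $\Phi>2\omega$, and let $H=\{x\in O: D(x,C)\ge\Phi/(25m)\}$.
Then $|H|\ge m/8$, and the average of $\Delta(O,C\cup\{x\})$ over $x\in H$ is at most $2\omega$.
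\end{lemma}
\begin{proof}
The set $H$ is nonempty. Call the average $X$, and put $q=1-|H|/m$.
We have $\Delta(O\setminus H,C)\le q\Phi/25$, so $X\le\frac1{|H|}\sum_{x\in H}\Delta(H,x)+q\Phi/25$.
For $y\in O\setminus H$, (\ref{eq:tri}) and Minkowski's inequality give
\[
\sqrt{\Delta(H,y)}\ge\sqrt{\Delta(H,C)}-\sqrt{mD(y,C)}\ge\frac{\sqrt{24}-1}{5}\sqrt\Phi ,
\]
and hence $\Delta(H,y)\ge0.6\,\Phi$. By the averaging property,
\[
2\omega\ge\frac1m\sum_{x\in H}\Delta(H,x)+\frac2m\sum_{y\in O\setminus H}\Delta(H,y)\ge(1-q)X+1.16\,q\Phi .
\]
Since $\Phi>2\omega$, this forces $q<1/1.16<7/8$ and $X\le2\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider the following steered process.
Choose the first center uniformly and mark its cluster.
Call a cluster \emph{active} if it is unmarked and has $\Phi>2\omega$, and let $S$ be the total cost of the active clusters.
Stop if $S=0$ or $\Delta(P,C)\le(2+\eps)\OPT$.
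Otherwise choose an active cluster with probability $\Phi/S$, add a uniformly random point of its set $H$, mark the cluster, and repeat.
At most $k$ centers are chosen.

Let $Y$ be the sum of $2\omega$ over the unmarked clusters, plus the sum of the costs that the marked clusters had just after being marked.
Then $\Delta(P,C)\le Y+S$.
By the averaging property and Lemma~\ref{lem:split}, $Y$ is a supermartingale that starts at $2\OPT$.
By Fact~\ref{f:ville} it stays below $(2+\eps/2)\OPT$ with probability at least $\eps/5$.

Take a sequence of choices for which this happens.
It ends with cost at most $(2+\eps)\OPT$.
At every step after the first, $S/\Delta(P,C)\ge1-\frac{2+\eps/2}{2+\eps}\ge\eps/6$.
The point chosen at that step has probability at most $8\Phi/(Sm)$ in the steered process, and at least $\Phi/(25m\Delta(P,C))$ under $D^2$-sampling.
The second number is at least $\eps/1200$ times the first.
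No such sequence is a prefix of another, and further centers do not increase the cost.
Summing over the sequences gives a success probability of at least $(\eps/5)(\eps/1200)^{k-1}$.
\end{proof}

\subsection{Sampling in continuous time}

From now on $k\ge2$.
We use the continuous-time view of $D^2$-sampling from~\cite{mrs}, with an added control.
A cluster is \emph{hit} once one of its points has been chosen as a center.
Every later center chosen from it is \emph{wasted}.

\begin{definition}[Slowed process]
Let $s:[0,\infty)\to[0,1]$ be piecewise continuous and eventually equal to $1$.
In the process with speed $s$, a uniformly random point becomes a center at time $0$.
At time $t>0$, a point $x$ becomes a center at rate $s_tD(x,C)$ if its cluster is hit, and at rate $D(x,C)$ otherwise.
The process continues past the $k$-th center.
\end{definition}

This is a Markov process with finitely many states and bounded rates.
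For $s\equiv1$ its first $k$ centers are distributed as the output of {\bf Seed}.
Let $W_t$ be the number of centers wasted up to time $t$.
Let $V_t$ and $U_t$ be the total costs at time $t$ of the hit and the unhit clusters, respectively.
Let $\sigma\in(0,\infty)$ be the arrival time of the $k$-th center.
We have to bound $V_\sigma+U_\sigma$.
The first term is handled by an argument from~\cite{av}.

\begin{lemma}\label{lem:hit}
For every speed, $\E[\sup_tV_t]\le8\,\OPT=4$.
\end{lemma}
\begin{proof}
Costs only decrease, so it suffices to show that a cluster has expected cost at most $8\omega$ just after it is first hit.
For the center at time $0$ this follows from the averaging property.
Otherwise, given the time of the hit and the centers $C$ before it, the new center is $x\in O$ with probability $D(x,C)/\Phi$.
Squaring (\ref{eq:tri}) and averaging over $y\in O$ gives $D(x,C)\le2(\Phi+\psi(x))/m$.
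The expected new cost is therefore at most
\[
\sum_{x\in O}\frac{2(\Phi+\psi(x))}{m\Phi}\min(\Phi,\psi(x))\le\frac4m\sum_{x\in O}\psi(x)\le8\omega. \qedhere
\]
\end{proof}

The second term is governed by the average rate of waste.

\begin{lemma}\label{lem:unhit}
For every speed, with probability at least $0.9$,
\[
U_\sigma\le\frac{W_\sigma}{\sigma}\,\ln_+\frac k\sigma+10 .
\]
\end{lemma}
\begin{proof}
We may generate the process using independent exponential variables $E_1,\dots,E_k$ of mean $1$.
An unhit cluster $O_i$ is hit when the integral of its cost over time reaches $E_i$.
Costs only decrease, so a cluster that is unhit at time $\sigma$ then has cost at most $E_i/\sigma$.
There are $k$ centers at that time, so exactly $W_\sigma$ clusters are unhit.
Hence, for every $\Lambda\ge0$,
\[
\sigma U_\sigma\le\Lambda W_\sigma+\sum_i\max(0,E_i-\Lambda)=\Lambda W_\sigma+\int_\Lambda^\infty|\{i:E_i>x\}|\,dx .
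\]
The process $e^x|\{i:E_i>x\}|$, $x\ge0$, is a martingale that starts at $k$.
With probability at least $0.9$ it stays below $10k$.
In that case the integral is at most $10ke^{-\Lambda}$ for all $\Lambda$ simultaneously.
Take $\Lambda=\ln_+(k/\sigma)$, for which $ke^{-\Lambda}\le\sigma$.
\end{proof}

\subsection{Counting wasted centers}

Fix $0<\lambda\le1/8$ and a cluster $O$ with $\omega>0$. For $x\in O$ put
\[
\kappa=(2+4\lambda)\omega,\qquad a(x)=\psi(x)-\kappa,\qquad \hat a(x)=(1+\lambda)a(x).
\]
Call $x$ \emph{good} if $a(x)\le0$, and \emph{bad} otherwise.
The set $G$ of good points is nonempty by the averaging property.
For bad $x$ let $Z(x)=\Delta(G,x)$. This is positive, since $x$ cannot coincide with a good point.
For $\tau\ge0$ define
\[
h_\tau(x)=\begin{cases}
\bigl(e^{\lambda a(x)\tau}-1\bigr)/\lambda & \text{if $x$ is good,}\\[2pt]
\hat a(x)\bigl(1-e^{-Z(x)\tau}\bigr)/Z(x) & \text{if $x$ is bad,}
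\end{cases}
\qquad\qquad f_\tau(x)=\min(1,h_\tau(x)).
\]
Note that $1+\lambda f_\tau(x)>0$.
One should think of $\kappa$ as the allowed rate of waste.
Then $f_\tau(x)$ is the extra waste to be expected over a period of length $\tau$ when $x$ is a center.
A bad center exceeds the allowance at rate $a(x)$, but only until a good point is sampled.
With no other centers present, that happens at rate $Z(x)$.
The next lemma shows that the allowance covers the extra waste, wherever the current centers are.

\begin{lemma}\label{lem:key}
For every $\tau\ge0$ and every nonempty set of centers $C$,
\[
\sum_{x\in O}f_\tau(x)\le0
\qquad\text{and}\qquad
\sum_{x\in O}D(x,C)f_\tau(x)\le\kappa\cdot\min\left(1,\ \frac34+\frac32\tau\Phi\right).
\]
\end{lemma}
\begin{proof}
Write $f=f_\tau$. We may assume that $\tau>0$ and that some point is bad, since otherwise $f\le0$.
Let $A=\sum_{x\notin G}a(x)$ and $A'=\sum_{y\in G}|a(y)|$. Then
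\begin{equation}\label{eq:A}
A\le\sum_{x\in O}(\psi(x)-\omega)\le\omega m,
\qquad
A'\ge A+4\lambda\omega m\ge(1+4\lambda)A .
\end{equation}
A good point has $|a(y)|\le(1+4\lambda)\omega$.
So the distribution $\nu(y)=|a(y)|/A'$ on $G$ satisfies $\nu(y)\le\omega/A$.
For bad $x$ put
\[
X=\sum_{y\in G}\nu(y)D(y,C)\le\frac{\omega\Phi}A,
\qquad
Y(x)=\sum_{y\in G}\nu(y)D(x,y)\le\frac{\omega Z(x)}A .
\]
Averaging (\ref{eq:tri}) over $y\sim\nu$ gives $D(x,C)\le(\sqrt X+\sqrt{Y(x)})^2$.

\emph{Bad points.}
For bad $x$ let $b(x)=\min(\hat a(x)\tau,2)$. We claim that
\begin{equation}\label{eq:harm}
\frac1{f(x)}\ge\frac1{b(x)}+\frac{Z(x)}{2\hat a(x)} .
\end{equation}
If $b(x)=\hat a(x)\tau$, this follows from $1-e^{-u}\le u/(1+u/2)$ with $u=Z(x)\tau$.
(That inequality is equivalent to $\tanh(u/2)\le u/2$.)
If $b(x)=2$, it follows by averaging $1/f(x)\ge1$ and $1/f(x)\ge Z(x)/\hat a(x)$.
By (\ref{eq:harm}) and the Cauchy--Schwarz inequality,
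\[
f(x)D(x,C)\le b(x)X+\frac{2\hat a(x)}{Z(x)}Y(x)\le b(x)X+\frac{2\omega\hat a(x)}A .
\]
With $B=\sum_{x\notin G}b(x)$ we obtain
\begin{equation}\label{eq:bad}
\sum_{x\notin G}f(x)\le B,
\qquad
\sum_{x\notin G}f(x)D(x,C)\le BX+2(1+\lambda)\omega .
\end{equation}

\emph{Good points.}
We have $B\le(1+\lambda)A\tau$ and $B\le2m$. So (\ref{eq:A}) gives
\[
B\left(1+\tfrac32\lambda\omega\tau\right)\le(1+\lambda)A\tau+3\lambda\omega m\tau\le(A+4\lambda\omega m)\tau\le A'\tau .
\]
For good $y$, the bounds $1-e^{-u}\ge u/(1+u)$ and $|a(y)|\le\frac32\omega$ now give
\[
-f(y)\ge\frac{|a(y)|\tau}{1+\frac32\lambda\omega\tau}\ge B\nu(y).
\]
The good points therefore contribute at most $-B$ and $-BX$ to the two sums in the lemma.
Adding (\ref{eq:bad}), the first sum is at most $0$ and the second is at most $2(1+\lambda)\omega\le\kappa$.

For the remaining bound, drop the good points.
Use $D(x,C)\le3X+\frac32Y(x)$ together with $f(x)\le\hat a(x)\min(\tau,1/Z(x))$. This gives
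\[
\sum_{x\notin G}f(x)D(x,C)\le\sum_{x\notin G}\frac{\omega\hat a(x)}A\left(3\tau\Phi+\frac32\right)\le\frac\kappa2\left(3\tau\Phi+\frac32\right). \qedhere
\]
\end{proof}

We now turn Lemma~\ref{lem:key} into a supermartingale. Recall that $2\OPT=1$.

\begin{lemma}\label{lem:waste}
Let $0<\lambda\le1/8$ and $0\le\delta\le1/2$. If $s_t\le1-\delta$ for all $t\le T$, then
\[
\E\left[(1+\lambda)^{W_T}\right]\le\exp\bigl(\lambda(1+2\lambda)(1-\delta/10)T\bigr).
\]
\end{lemma}
\begin{proof}
A cluster with $\omega=0$ occupies one location and wastes nothing, so we ignore it.
At time $t\le T$ put $\tau=(1-\delta)(T-t)$, and give every other cluster $O$ the factor
\[
F=\begin{cases}
\exp\bigl(\lambda\kappa(1-\delta/10)(T-t)\bigr)&\text{if $O$ is unhit,}\\[2pt]
e^{\lambda\kappa\tau}\bigl(1+\lambda\min_cf_\tau(c)\bigr)&\text{if $O$ is hit.}
\end{cases}
\]
The minimum is over the centers chosen from $O$.
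Let $\Xi_t$ be $(1+\lambda)^{W_t}$ times the product of all these factors.
Then $\Xi_T=(1+\lambda)^{W_T}$.
The center at time $0$ is uniform within its cluster, and the numbers $\kappa$ add up to $1+2\lambda$.
So the first inequality of Lemma~\ref{lem:key} shows that $\E\,\Xi_0$ is at most the claimed bound.
It remains to show that $\Xi$ has nonpositive drift in every state, for almost every $t$.

A new center changes only the factor of its own cluster, and possibly $W$.
We may therefore check one cluster at a time, with an arbitrary current set of centers $C$.
Let $F^x$ be the value of $F$ after adding $x\in O$.

\emph{An unhit cluster.}
Put $\beta=0.9\,\kappa\delta(T-t)$ and $u=\Phi\cdot(T-t)\ge\tau\Phi$. Then
\[
F^x-F=Fe^{-\lambda\beta}\bigl(1+\lambda f_\tau(x)-e^{\lambda\beta}\bigr)\le\lambda Fe^{-\lambda\beta}(f_\tau(x)-\beta).
\]
By Lemma~\ref{lem:key},
\[
\sum_{x\in O}D(x,C)(f_\tau(x)-\beta)\le\kappa\left(\min\left(1,\tfrac34+\tfrac32u\right)-0.9\,\delta u\right)\le\kappa(1-\delta/10).
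\]
The last step is immediate for $u\ge1/9$. For $u<1/9$ it follows from $11/12\le1-\delta/10$.
So jumps raise $F$ at rate at most $\lambda\kappa(1-\delta/10)F$, which is the rate at which $F$ decays in time.

\emph{A hit cluster.}
Put $I=\sum_{x\in O}D(x,C)\bigl((1+\lambda)F^x-F\bigr)$.
We need $s_tI\le(1-\delta)\partial_\tau F$.
It suffices to show $\partial_\tau F\ge0$ and $I\le\partial_\tau F$.
The factor $F$ is a minimum of finitely many smooth functions of $\tau$.
For almost every $\tau$, its derivative equals that of any one of them that attains the minimum.
There are three cases.

\begin{enumerate}
\item $F=(1+\lambda)e^{\lambda\kappa\tau}$.
Then $(1+\lambda)F^x-F=\lambda Ff_\tau(x)$, and Lemma~\ref{lem:key} gives $I\le\lambda\kappa F=\partial_\tau F$.

\item The minimum is attained at a good center $c$, so that $F=e^{\lambda\psi(c)\tau}$.
Since $F^x\le F$ and $\Phi\le\psi(c)$, we get $I\le\lambda\psi(c)F=\partial_\tau F$.

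\item $F=e^{\lambda\kappa\tau}(1+\lambda h)$, where $h=h_\tau(c)\in[0,1]$ for a bad center $c$.
Then $(1+\lambda)F^x-F$ is at most $\lambda e^{\lambda\kappa\tau}(1-h)$ for good $x$, and at most $\lambda e^{\lambda\kappa\tau}(1+\lambda h)$ for bad $x$.
Both bounds are nonnegative, so we may replace $D(x,C)$ by $D(x,c)$. Hence
\begin{align*}
I&\le\lambda e^{\lambda\kappa\tau}\bigl((1+\lambda h)\psi(c)-(1+\lambda)hZ(c)\bigr)\\
&\le\lambda e^{\lambda\kappa\tau}\bigl((1+\lambda h)\kappa+\hat a(c)-hZ(c)\bigr).
\end{align*}
The last expression equals $\partial_\tau F$, because $\partial_\tau h=\hat a(c)-hZ(c)\ge0$.
\end{enumerate}
In each case $\partial_\tau F\ge0$, which completes the proof.
\end{proof}

\begin{corollary}\label{cor:tail}
Under the hypotheses of Lemma~\ref{lem:waste}, \ $\pr[W_T\ge(1-\delta/10+4\lambda)T]\le e^{-\lambda^2T/2}$.
\end{corollary}
\begin{proof}
The threshold is at least $(1+3\lambda)(1-\delta/10)T+\lambda T$.
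Apply Markov's inequality, using $(1+3\lambda)\ln(1+\lambda)\ge\lambda(1+2\lambda)$ and $\ln(1+\lambda)\ge\lambda/2$.
Both follow from $\ln(1+\lambda)\ge\lambda-\lambda^2/2$.
\end{proof}

\subsection{Choosing the speed}

The factor $\ln_+(k/\sigma)$ in Lemma~\ref{lem:unhit} is largest when the $k$-th center arrives early.
We therefore forbid waste at first, and then release the control gradually.

\begin{lemma}\label{lem:luck}
There is an absolute constant $M_0$ such that, for all $L\ge M\ge M_0$, the output $C$ of {\bf Seed} satisfies
\[
\pr\bigl[\Delta(P,C)\le(2L(1+4/M)+100)\,\OPT\bigr]\ge\exp\left(-O\left(\frac{ke^{-L}}{M^2}+\ln^2M\right)\right).
\]
\end{lemma}
\begin{proof}
Put $r=ke^{-L}/M^2+\ln^2M$ and $T_0=M^2r\ge ke^{-L}$. For $r<t\le T_0$ let
\[
\lambda_t=\sqrt{\frac{6\ln M}t},\qquad \delta_t=40\lambda_t+\frac{10}M\ln\frac{T_0}t .
\]
Both decrease in $t$. If $M_0$ is large, then $\lambda_t\le1/8$ and $\delta_t\le1/2$.
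Let $s_t=0$ for $t\le r$, $s_t=1-\delta_t$ for $r<t\le T_0$, and $s_t=1$ afterwards.
Let $\mathbb Q$ be the law of the process with this speed, and $\mathbb P$ the law with speed $1$.

\emph{The waste under $\mathbb Q$.}
For $j\in\mathbb Z$ put $T_j=T_0e^{j/M}$ and $x_j=\min(j,0)/M$.
If $j\le0$ and $T_j>r$, apply Corollary~\ref{cor:tail} with $\delta=\delta_{T_j}$ and $\lambda=\lambda_{T_j}$. It gives
\[
\mathbb Q[W_{T_j}\ge(1+x_j/M)T_j]\le M^{-3}.
\]
There are at most $2M\ln M+1$ such $j$.
If $j\ge1$, apply it with $\delta=0$ and $\lambda=1/(4M)$. It gives
\[
\mathbb Q[W_{T_j}\ge(1+1/M)T_j]\le\exp(-re^{j/M}/32).
\]
These last bounds add up to at most $(32M/r)e^{-r/32}$, and $r\ge\ln^2M$.
So, for large $M_0$, with $\mathbb Q$-probability at least $0.9$,
\begin{equation}\label{eq:grid}
W_{T_j}\le T_j\,e^{(x_j+1)/M}\qquad\text{for all $j$ with $T_j>r$.}
\end{equation}

\emph{The cost under $\mathbb Q$.}
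Assume (\ref{eq:grid}). If $\sigma\le r$, then $W_\sigma=0$.
Otherwise choose $j$ with $T_{j-1}<\sigma\le T_j$. Then
\[
\frac{W_\sigma}\sigma\le e^{(x_j+2)/M},
\qquad
\ln_+\frac k\sigma\le L+1-x_j\le Le^{(1-x_j)/M}.
\]
In both cases $(W_\sigma/\sigma)\ln_+(k/\sigma)\le Le^{3/M}\le L(1+4/M)$.
By Lemma~\ref{lem:hit}, $V_\sigma\le40$ with probability at least $0.9$.
Together with Lemma~\ref{lem:unhit}, this shows that the event
\[
\mathcal E=\{U_\sigma+V_\sigma\le L(1+4/M)+50\}
\]
has $\mathbb Q(\mathcal E)\ge0.7$. Since $\OPT=1/2$, the probability we want is $\mathbb P(\mathcal E)$.

\emph{From $\mathbb Q$ to $\mathbb P$.}
The two laws differ only in the rates of wasted centers.
The log-likelihood ratio of a path is $\sum_t\ln s_t+\int_0^\infty(1-s_t)V_t\,dt$, where the sum is over the arrival times of wasted centers.
Under $\mathbb Q$ these arrive at rate $s_tV_t$.
With the convention $0\ln0=0$, Lemma~\ref{lem:hit} and $\ln s\le s-1$ give
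\[
\mathrm{KL}(\mathbb Q\|\mathbb P)=\int_0^\infty(s_t\ln s_t+1-s_t)\,\E_{\mathbb Q}V_t\,dt\le4\int_0^\infty(1-s_t)^2dt .
\]
The last integral is
\[
r+\int_r^{T_0}\delta_t^2\,dt
=r+O\left(\ln M\cdot\ln\frac{T_0}r+\frac1{M^2}\int_0^{T_0}\ln^2\frac{T_0}t\,dt\right)=O(r),
\]
because $T_0/r=M^2$ and $\int_0^{T_0}\ln^2(T_0/t)\,dt=2T_0$.
Fact~\ref{f:kl} now gives $\mathbb P(\mathcal E)\ge e^{-O(r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $k\ge2$ and $\alpha\ge2M_0+108$, apply Lemma~\ref{lem:luck} with $L=M=(\alpha-108)/2$.
Otherwise the claim follows from part (b) with $\eps=1$.
\end{proof}

\section{The $k$-means Problem}\label{sec:kmeans}

Now let $D(x,y)=\|x-y\|^2$, and let $\Gamma(S)$ denote the mean of $S$.
The refinements are as follows.
\begin{itemize}
\item \emph{Lloyd's method} repeatedly assigns every point to its nearest center and replaces the centers by the means of their clusters.
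\item \emph{Hartigan's method} starts from the Voronoi partition of the seeds, and moves single points between clusters, in any order, as long as the cost drops.
Moving $x$ from $S$ to $S'$, where $|S|\ge2$, changes the cost by
\begin{equation}\label{eq:hartigan}
\frac{|S'|}{|S'|+1}\|x-\Gamma(S')\|^2-\frac{|S|}{|S|-1}\|x-\Gamma(S)\|^2 .
\end{equation}
\item \emph{MacQueen's method} starts with the seeds as singleton clusters. It visits the other points in uniformly random order and adds each to the cluster whose current mean is nearest.
\end{itemize}

The lower bounds on $p(k,\alpha)$ in Theorem~\ref{thm:kmeans} are a special case of Theorem~\ref{thm:main}.
For the upper bounds we use one diffuse cluster that attracts samples away from many singleton clusters.
This mechanism is familiar from earlier lower bounds; see for example~\cite{mrs,kn}.
We add a heavy point beside the diffuse cluster, which prevents all three methods from making progress.

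On these instances the seeding reduces to a simple chain with a parameter $\theta>0$.
The chain starts at $k-2$. In each step it moves from $j$ to $j-1$ with probability $j/(j+\theta)$, and otherwise stays at $j$.
Let $J_\theta$ be its position after $k-1$ steps.

\begin{lemma}\label{lem:instance}
If $\theta>0$, $w\ge0$ is an integer, and $\alpha<2+2(w+1)/\theta$, then $p(k,\alpha)\le\pr[J_\theta\le w]$ for each of the four refinements.
Moreover, Theorem~\ref{thm:kmeans}(c) holds.
\end{lemma}
\begin{proof}
Let $N>\max(k,2\theta)$, and take orthonormal vectors $e_0,\dots,e_N,g_1,\dots,g_{k-2}$.
The instance has three kinds of sites: the \emph{hub} $y_0=0$, the \emph{outer} sites $g_1,\dots,g_{k-2}$, and the \emph{cloud} sites
\[
y_j=\sqrt{\frac\theta{2N}}\left(e_0+\sqrt{1+\frac j{N^2}}\;e_j\right),\qquad1\le j\le N .
\]
For $0\le i<j\le N$ we have
\begin{equation}\label{eq:dist}
\|y_i-y_j\|^2=\frac\theta{2N}\left(2+\frac{i+j}{N^2}\right)<1 .
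\end{equation}
Also $\|g_j-x\|^2=1+\|x\|^2$ for every site $x\ne g_j$.
So any two distinct sites $x,y$ other than the hub satisfy $\|x-y\|>\|x\|$.
Choose an integer $\mu\ge2$ so large that all such pairs satisfy
\begin{equation}\label{eq:stable}
\frac\mu{\mu+1}\|x-y\|^2>\|x\|^2 .
\end{equation}
Place $n_0$ points at the hub and $\mu$ points at every other site.
We will let $n_0\to\infty$, and then $N\to\infty$.
Placing centers at the hub, the outer sites, and $y^*=\sqrt{\theta/(2N)}\,e_0$ shows that $\OPT\le\mu\theta(1+1/N)/2$.

Take any $k$ distinct sites as seeds.
At least one is of the form $y_i$, and every unseeded site is nearest to the seeded $y_i$ of least index.
So the Voronoi partition has one large cluster, which contains the hub, and $k-1$ clusters that each consist of one other site.
As $n_0\to\infty$, the mean of the large cluster tends to $0$.
By (\ref{eq:stable}), for large $n_0$ every point is strictly nearest to the mean of its own cluster, and every change (\ref{eq:hartigan}) is positive.
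Lloyd's and Hartigan's methods therefore stop at this partition. The seeds themselves cost at least as much.

Let $J$ be the number of unseeded outer sites.
As $n_0\to\infty$, the cost of the partition tends to $\mu\sum_x\|x\|^2$, summed over the sites of the large cluster.
This is at least $\mu(J+\theta(1-k/N))$.
The approximation ratio is thus at least
\begin{equation}\label{eq:ratio}
2+2J/\theta-o(1),
\end{equation}
uniformly over the choice of seeds.

In a run, the first seed is the hub with probability tending to $1$.
Also with probability tending to $1$, the first $\lfloor\sqrt{n_0}\rfloor$ points in MacQueen's order lie at the hub.
Suppose both events occur. The number of points away from the hub does not depend on $n_0$.
By induction over the order, the mean of the hub's cluster stays within $o(1)$ of $0$, and every other cluster receives only the points at its own site.
So MacQueen's method returns the same partition.
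Together with (\ref{eq:ratio}), this proves Theorem~\ref{thm:kmeans}(c).

Finally, once the hub is a seed, every unseeded site $x$ has $D(x,C)=\|x\|^2$.
Each unseeded outer site has weight $\mu$, and the unseeded cloud sites together have weight $\mu(\theta+o(1))$.
Hence $J$ converges in distribution to $J_\theta$.
By (\ref{eq:ratio}), the run fails whenever $J\ge w+1$, apart from events of vanishing probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Only the upper bounds in (a) and (b) remain.

For (a), put $\ell=\alpha/2-1\ge1/2$ and $w=\lfloor(k-1)e^{-\ell-2}\rfloor-1$.
If $w<\ell$, then $ke^{-\alpha/2}/\alpha^2=O(1)$ and the bound is trivial.
Otherwise $w=\Omega(ke^{-\alpha/2})$, and Lemma~\ref{lem:instance} applies with $\theta=w/\ell$.

Run the chain indefinitely, and let $X_j$ be the number of steps in which it stays at $j$.
These variables are independent and geometric, with $\E X_j=\theta/j$.
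The event $J_\theta\le w$ says that $X=\sum_{j=w+1}^{k-2}X_j$ is at most $w+1$. We have
\[
\E X\ge\theta\ln\frac{k-1}{w+1}\ge w\cdot\frac{\ell+2}\ell,
\qquad\text{whereas}\qquad
w+1\le w\cdot\frac{\ell+1}\ell .
\]
So $\E X-(w+1)\ge\E X/(\ell+2)$.
For $j>w$ we also have $\E X_j^2=\theta/j+2(\theta/j)^2\le5\,\E X_j$.
Fact~\ref{f:tail} gives
\[
\pr[J_\theta\le w]\le\exp\left(-\frac{\E X}{10(\ell+2)^2}\right)\le\exp\left(-\Omega\left(\frac{ke^{-\alpha/2}}{\alpha^2}\right)\right).
\]

For (b), put $\Lambda=\ln(e/\eps)$, $w=\lfloor(k-2)/\Lambda\rfloor$, and $\theta=(w+1)/\eps$.
Lemma~\ref{lem:instance} applies with $\alpha=2+\eps$.
In each step the chain moves with probability at most $(k-2)/\theta\le\eps\Lambda\le1$.
To reach $w$ it must move in at least $k-2-w$ of its $k-1$ steps.
Since $(\eps\Lambda)^{-w}\le e^{\Lambda w}\le e^{k-2}$,
\[
\pr[J_\theta\le w]\le2^{k-1}(\eps\Lambda)^{k-2-w}\le2\,(2e\eps\Lambda)^{k-2}. \qedhere
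\]
\end{proof}

The squared distances between the sites and $y^*$ form a tree metric: each $y_j$ is attached to $y^*$, and each outer site to the hub.
The same instances therefore show that the bounds on $p(k,\alpha)$ hold for metric $k$-median without refinement.

We end by restating the result in terms of the number of runs.
Let $\alpha(k,R)$ be the infimum of the ratios that {\bf Restart$(P,k,R)$} achieves with probability at least $1/2$ on every $k$-means instance $P$.

\begin{corollary}\label{cor:restarts}
Let $k\ge3$, $R\ge2$ and $L=\ln(k/\ln R)$. There is an absolute constant $\gamma$ such that the following hold for each of the four refinements.
\begin{enumerate}
\item[(i)] If $\ln R\le k/3$, then $\alpha(k,R)\ge2L-4\ln L-O(1)$.
If in addition $\ln R\ge\gamma(\ln\ln k)^2$, then $\alpha(k,R)\le2L-4\ln L+O(1)$.
\item[(ii)] If $R\to\infty$ and $\ln R=o(k)$, then $\alpha(k,R)=(2+o(1))L$.
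\item[(iii)] If $k\to\infty$ and $(\ln R)/k\to\infty$, then $\alpha(k,R)=2+R^{-(1+o(1))/k}$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\alpha(k,R)\le\alpha$ when $p(k,\alpha)\ge1/R$, and $\alpha(k,R)\ge\alpha$ when $p(k,\alpha)<1/(2R)$.

For (i), note that $L\ge1$, so $L/2\le2L-4\ln L\le2L$. At $\alpha=2L-4\ln L+x$,
\[
\frac{ke^{-\alpha/2}}{\alpha^2}=e^{-x/2}\cdot\frac{L^2}{\alpha^2}\cdot\ln R .
\]
Apply Theorem~\ref{thm:kmeans}(a), taking $x$ to be a large positive constant for the upper bound and a large negative constant for the lower bound.
If the second choice gives $\alpha<3$, the lower bound is trivial.

For (ii), the lower bound follows from (i). The upper bound is Lemma~\ref{lem:luck} with $M=\min(L,\ln R)$, for which the exponent is $o(\ln R)$.

For (iii), apply Theorem~\ref{thm:kmeans}(b) with $\eps=1200R^{-1/k}$, and with $\eps=R^{-(1+\eta)/k}$ for any fixed $\eta>0$.
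\end{proof}

\end{document}
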